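\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Exact Computation for Joint Quantile and Expected Shortfall Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint regression for the quantile and the expected shortfall is defined through a nonsmooth and nonconvex loss. In practice it is either computed by heuristic search or replaced with a two-step estimator. We ask whether repeating the two steps yields the joint estimator itself. With $n$ observations, $p$ covariates and leverages of order $p/n$, we show that the probability of a non-global local minimizer is at most $p^2/n$, up to a logarithmic factor. Outside an event of this size, the iterated two-step procedure reaches the joint estimator exactly. For the commonly used logarithmic loss it needs $O(p\log n)$ passes, and for fixed $p$ three passes suffice with probability tending to one. The bound is sharp up to the logarithm: in a stratified design with $p^2/n\to\infty$, the number of non-global local minimizers is exponential in $p^2/n$. We also show that the score test of Peng and Wang is identical to the Wald test based on the two-step estimator.
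\end{abstract}

\section{Introduction}

Value-at-Risk marks where the tail of a distribution begins, and Expected Shortfall (ES) reports the average outcome in that tail. ES cannot be obtained on its own by minimizing an expected loss \citep{gneiting}, but the pair of quantile and ES can \citep{fz}. \citet{db} built a regression method on this fact, in which both sets of coefficients minimize one joint loss.

The joint loss is nonsmooth and nonconvex, and the algorithms used for it come with no guarantee of finding its minimum. \citet{db} run the Nelder--Mead method from repeatedly perturbed starting values, and \citet{merlo} fit a related model by an EM algorithm with 100 random starts. Much of the later literature avoids the joint problem \citep{barendse,htz,lzh,cth}. In particular, \citet{pw} first run an ordinary quantile regression and then minimize the joint loss over the ES coefficients alone. For a fixed number of covariates, they showed that this two-step ES estimator agrees with the joint estimator to first order.

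Since \citet{pw} keep the joint loss in their second step, their procedure can be continued. With the ES coefficients held fixed, the joint loss is a weighted quantile regression. Does alternating between the two steps produce the joint estimator itself, and for how many covariates?

General theory does not answer this question. Alternating minimization can stop at a point that is only optimal in each block separately \citep{gorski}. For smooth losses, the local minimizers can be controlled through the sample Hessian \citep{mbm,ms}. For nonsmooth losses, convergence of subgradients places the sample stationary points near population ones \citep{dd}, but allows many of them to cluster there. Indeed, \citet{wdj} recently showed that a benign population landscape need not carry over to a nonsmooth empirical risk. In our problem, minimizing out the quantile coefficients leaves a minimum of many smooth functions. Its kinks are concave, and each of them can separate two local minimizers.

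We show that the answer is yes when $p$ is below $\sqrt n$ by a logarithmic factor, for every design with leverages of order $p/n$. With high probability, all local minimizers are then global and the iteration ends at one of them. We also show that both conclusions can fail as soon as $p/\sqrt n\to\infty$. To our knowledge, these are the first guarantees for computing the joint estimator in a general regression design. They also extend the equivalence result of \citet{pw} to growing dimension, with a rate.

The main idea is that responses lying well below the quantile act as a random perturbation of the loss. They move the ES fit but have no effect on the weighted quantile regressions. Generic or random perturbations are known to isolate minimizers \citep{bv,dil}. To obtain the correct dependence on $p$, we adapt the contact-set argument behind the Alexandrov--Bakelman--Pucci estimate \citep{cc}.

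Section~\ref{sec:method} describes the iteration, states its guarantees and discusses the score test. Section~\ref{sec:strata} studies a design in which the bound is attained, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Proposed Method}\label{sec:method}

\subsection{Joint regression model}

Let $Y_1,\dots,Y_n$ be responses with design vectors $x_1,\dots,x_n\in\R^p$. The design matrix $X$ is fixed and has rank $p$; random designs are covered by conditioning. At a level $\tau\in(0,1)$, the model for the quantile and the lower tail ES is
\begin{equation}\label{eq:model}
Q_\tau(Y_i)=x_i^\top\beta_0,\qquad ES_\tau(Y_i)=\frac1\tau\int_0^\tau Q_a(Y_i)\,da=x_i^\top\theta_0 .
\end{equation}
For a quantile value $q$ and an ES value $e$, the loss of \citet{fz} is
\[
\{I(y\le q)-\tau\}G_1(q)-I(y\le q)G_1(y)+\mathcal G_2'(e)\{e-q+(q-y)_+/\tau\}-\mathcal G_2(e).
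\]
We take $G_1(z)=\kappa z$ with $\kappa\ge0$, which includes the two usual choices $0$ and $z$. Put $\mathcal G(z)=\mathcal G_2(z)+\kappa\tau z$ and $G=\mathcal G'$. The sample loss is then
\begin{equation}\label{eq:loss}
L(\beta,\theta)=\sum_{i=1}^n\Big[G(x_i^\top\theta)\{x_i^\top\theta-Z_i(\beta)\}-\mathcal G(x_i^\top\theta)\Big],
\end{equation}
where, with the check function $\ell_\tau(u)=u\{\tau-I(u\le0)\}$,
\[
Z_i(\beta)=x_i^\top\beta-(x_i^\top\beta-Y_i)_+/\tau=Y_i-\ell_\tau(Y_i-x_i^\top\beta)/\tau .
\]
Fix a compact interval $J$ and let $\Theta=\{\theta:x_i^\top\theta\in J\text{ for all }i\}$. A joint estimator is a global minimizer of $L$ on $\R^p\times\Theta$.

We call $\theta\in\Theta$ a \emph{stationary point} of $L(\beta,\cdot)$ if $\nabla_\theta L(\beta,\theta)^\top(\theta'-\theta)\ge0$ for all $\theta'\in\Theta$. If in addition $\beta$ minimizes $L(\cdot,\theta)$, we call $(\beta,\theta)$ a \emph{stationary pair}. When $G>0$ the loss is convex in $\beta$, so every local minimizer is a stationary pair.

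\subsection{Iterated two-step estimation}

Start with weights $w_i=1$. Pass $k=1,2,\dots$ consists of two steps.
\begin{enumerate}
\item Let $\beta^{(k)}$ be a basic minimizer of $\sum_iw_i\ell_\tau(Y_i-x_i^\top\beta)$.
\item Let $\theta^{(k)}$ be any stationary point of $L(\beta^{(k)},\cdot)$, and reset $w_i=G(x_i^\top\theta^{(k)})$.
\end{enumerate}
A basic minimizer is one that interpolates $p$ observations with linearly independent design vectors. It always exists and is what the simplex method returns \citep{koenker}. The first pass gives the estimator $(\hat\beta,\hat\theta)$ of \citet{pw}.

The design enters our bounds only through its largest leverage. Write
\[
h=\max_i x_i^\top(X^\top X)^{-1}x_i,\qquad \eps=nh^2 ,
\]
so that $\eps$ is of order $p^2/n$ when $h$ is of order $p/n$. We make the following assumptions for some constant $c_0>0$.
\begin{enumerate}
\item[A1] The responses are independent and satisfy \eqref{eq:model}.
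\item[A2] On $[-c_0,c_0]$, each error $u_i=Y_i-x_i^\top\beta_0$ has a density with values in $[c_0,1/c_0]$ and Lipschitz constant at most $1/c_0$. Moreover, $E\exp\{c_0(-u_i)_+\}\le2$.
\item[A3] The function $\mathcal G$ has four continuous derivatives near $J$, and $G>0$ and $G'>0$ on $J$. Each interval $[x_i^\top\theta_0-c_0,x_i^\top\theta_0+c_0]$ lies in $J$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Under A1--A3 there is a constant $C$, depending only on $\tau,c_0,J$ and $\mathcal G$, with the following property. For every $n\ge3$ and $\gamma\in(0,1/2]$, with probability at least $1-\gamma^{-1}\eps(\log n)^C$:
\begin{itemize}
\item[(i)] every stationary pair is a global minimizer of $L$, and all stationary pairs have the same ES coefficient $\tilde\theta$;
\item[(ii)] $(\beta^{(k)},\theta^{(k)})$ is a global minimizer for all sufficiently large $k$, and for every $k\ge1$,
\[
\|X(\theta^{(k)}-\tilde\theta)\|\le\gamma^{k-1}\sqrt\eps\,(\log n)^C .
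\]
\end{itemize}
\end{theorem}

Assumption A2 allows heterogeneous errors and does not restrict the upper tail. Assumption A3 keeps the fitted ES in a compact part of the domain of the loss. The covariates may be discrete or continuous. With discrete covariates the quantile coefficient need not be unique, just as in ordinary quantile regression.

\begin{remark}
Taking $k=1$ and $\gamma=1/2$ gives, simultaneously for all contrasts $a$,
\[
|a^\top(\hat\theta-\tilde\theta)|\le\{a^\top(X^\top X)^{-1}a\}^{1/2}\sqrt\eps\,(\log n)^C .
\]
Thus, when $h$ is of order $p/n$, the two-step and joint estimators differ by at most $p/\sqrt n$ on the scale of a standard error, up to logarithms.
\end{remark}

The number of passes can be bounded when $G$ is a rational function. This covers the choice $\mathcal G_2(z)=-\log(-z)$ used by \citet{pw}, for which $G(z)=\kappa\tau-1/z$. It also covers affine $G$, for which the second step is least squares.

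\begin{theorem}\label{thm:passes}
Suppose that A1--A3 hold, $n\ge3$ and $G$ is rational.
\begin{itemize}
\item[(i)] With probability at least $1-\eps(\log n)^C$, every pass $k\ge Cp\log n$ returns a global minimizer of $L$.
\item[(ii)] Suppose that $p\le K_0$ and $nh\le(\log n)^{K_0}$. Then the third pass returns a global minimizer with probability at least $1-n^{-1/4}(\log n)^C$. If $G$ is affine, the second pass does so with probability at least $1-n^{-1/2}(\log n)^C$.
\end{itemize}
Here $C$ depends only on $\tau,c_0,J,\mathcal G$ and, in (ii), on $K_0$.
\end{theorem}

\subsection{Implication for the score test}

Split $x_i=(x_{i1}^\top,x_{i2}^\top)^\top$ and $\theta=(\theta_1^\top,\theta_2^\top)^\top$, and consider $H_0:\theta_2=0$. Let $\hat g_i=G'(x_i^\top\hat\theta)$, and let $x_i^*$ be the residual from regressing $x_{i2}$ on $x_{i1}$ with weights $\hat g_i$. Given estimates $\hat v_i>0$ of $\mathrm{Var}\{Z_i(\beta_0)\}$ and a restricted estimate $\check\theta_1$, the score statistic of \citet{pw} is
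\[
T_n=S_n^\top\Big(\sum_i\hat g_i^2\hat v_ix_i^*x_i^{*\top}\Big)^{-1}S_n,\qquad
S_n=\sum_i\hat g_ix_i^*\{x_{i1}^\top\check\theta_1-Z_i(\hat\beta)\}.
\]
Let $\hat\Lambda=\sum_i\hat g_ix_ix_i^\top$, and let $\hat V=\hat\Lambda^{-1}(\sum_i\hat g_i^2\hat v_ix_ix_i^\top)\hat\Lambda^{-1}$ be the sandwich covariance estimate of $\hat\theta$.

\begin{proposition}\label{prop:score}
If $\hat\theta$ is interior to $\Theta$, then $T_n=\hat\theta_2^\top(\hat V_{22})^{-1}\hat\theta_2$.
\end{proposition}

\begin{remark}
\citet{pw} found their score test more powerful than a Wald test computed from the joint estimator. By Proposition~\ref{prop:score}, the gain cannot be due to the form of the statistic. It must come from the estimates that are plugged in, or from the way they are computed. The iteration offers a way to separate these two effects.
\end{remark}

\section{Study of a Stratified Design}\label{sec:strata}

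\subsection{Design}

Consider a dose-response study with $p/2$ strata, each with its own intercept and slope. In every stratum, $m$ subjects receive dose $-1$, $m$ receive dose $1$ and $m_0$ receive dose $0$. Put $T=2m+m_0$ and $\alpha=\min(\tau,1-\tau)/2$. We choose $m_0\in\{m,m+1\}$ so that $\tau T$ is at distance at least $\alpha$ from the integers; one of the two choices always works. Then $n=pT/2$, $h\le1/m$ and $\eps\le4p^2/n$.

The responses are independent and uniform on $[y_0,y_0+\delta]$, where $y_0$ is interior to $J$. For small fixed $\delta$, A1--A3 hold with a constant $c_0$ that does not depend on $m$ or $p$.

\subsection{Number of Local Minimizers}

\begin{theorem}\label{thm:lower}
For every $\tau$ and every $\mathcal G$ and $J$ as in A3, there are $\delta,c,m_*>0$ such that the following holds for all $m\ge m_*$ and all even $p$. There is a binomial random variable $\mathcal N$ with mean at least $cp^2/n$ such that:
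\begin{itemize}
\item[(i)] $L$ has at least $2^{\mathcal N}-1$ local minimizers that are not global and have distinct ES coefficients;
\item[(ii)] if $\mathcal N\ge1$, the iteration that selects the lexicographically smallest minimizer in Step~1 never returns a global minimizer.
\end{itemize}
\end{theorem}

A non-global local minimizer therefore exists with probability at least $1-\exp(-cp^2/n)$. This matches Theorem~\ref{thm:main} up to the logarithm, whatever the size of $p^2/n$. If $p^2/n\to\infty$, there are exponentially many in $p^2/n$ with probability tending to one. The theorem concerns exact computation, and does not say that these local minimizers are poor estimators.

\section{Conclusion}\label{sec:conclusion}

We studied the procedure obtained by repeating the two-step estimator for joint quantile and ES regression. Over designs with leverages of order $p/n$, the dimension $p=\sqrt n$ is the threshold, up to logarithms, for the joint loss to have only global local minimizers. Below it, standard quantile regression and smooth optimization compute the joint estimator exactly.

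Several questions remain. Our lower bound uses a stratified design, and we have not shown that dense designs, such as Gaussian ones, have the same threshold. We did not optimize the logarithmic factors, so the bounds give no numerical guarantee in small samples. Nonlinear choices of $G_1$ and autoregressive models would need further arguments.

\section{Appendix}

\subsection{Notation and standard inequalities}

Constants $c,C,K$ depend only on $\tau,c_0,J,\mathcal G$ and may change from line to line. We write $a\lesssim b$ for $a\le(\log n)^Kb$. If $\lesssim$ occurs in a hypothesis, the exponent in the conclusion may depend on that in the hypothesis.

In proving Theorems~\ref{thm:main} and~\ref{thm:passes} we may assume $\eps/\gamma\le(\log n)^{-C_0}$ for a large constant $C_0$, chosen last, since the claims are otherwise empty. As $h\ge1/n$ gives $1/n\le h\le\eps$, this also makes $n$ large. We write $o(1)$ for a quantity that is uniformly as small as we wish when $C_0$ is large.

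After a linear change of parameters, $X^\top X=I$. For a vector $y\in\R^p$ we write $y_i=x_i^\top y$, and $\|y\|_q$ denotes the $\ell_q$ norm of these $n$ fitted values. Thus $\|y\|_2$ is the Euclidean norm $\|y\|$, and
\[
\|y\|_\infty\le\sqrt h\,\|y\|,\qquad \Big\|\sum_ia_ix_i\Big\|^2\le\sum_ia_i^2\quad\text{for all scalars }a_i .
\]
Set
\[
N=nh,\quad \mu=N\sqrt h,\quad r=\sqrt h\log^2n,\quad R=\sqrt N\log^3n,\quad \rho_0=\sqrt\mu\log^7n .
\]
Then $p\le N$, $\eps=Nh=\sqrt h\mu$, $\sqrt\eps=h\sqrt n$, $\max(\eps,\sqrt h)\le\mu$, $\rho_0\le\sqrt N$ and $\sqrt hR=o(1)$.

We use the centered parameters $b=\beta-\beta_0$ and $t=\theta-\theta_0\in\Theta_0=\Theta-\theta_0$. Let $e_i=x_i^\top\theta_0$, let $f_i$ be the density of $u_i$ at zero, and put
\begin{gather*}
w_i(t)=G(e_i+t_i),\qquad g_i(t)=G'(e_i+t_i),\qquad g_i=g_i(0),\\
\psi_i=\tau-I(u_i\le0),\qquad \xi_i=Z_i(\beta_0)-e_i,\qquad \chi_i(a)=\ell_\tau(u_i-a)-\ell_\tau(u_i)+\psi_ia .
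\end{gather*}
The $\xi_i$ are centered and sub-exponential. The function $\chi_i$ is convex and $1$-Lipschitz, and $0\le\chi_i(a)\le|a|I(|u_i|\le|a|)$. With $D_i(b)=\{\psi_ib_i-\chi_i(b_i)\}/\tau$ we have $Z_i(\beta)=e_i+\xi_i+D_i(b)$. Derivatives of $L$ are always taken in $t$:
\begin{align}
\nabla L(b,t)&=\sum_ig_i(t)\{t_i-\xi_i-D_i(b)\}x_i,\label{eq:grad}\\
\nabla^2L(b,t)&=\sum_i\big[g_i(t)+G''(e_i+t_i)\{t_i-\xi_i-D_i(b)\}\big]x_ix_i^\top.\label{eq:hess}
\end{align}

Let $\mathcal W$ consist of the unit weights $\mathbf 1$ and all weights $w(t)$ with $t\in\Theta_0$. A \emph{fit} is a minimizer $b$ of the weighted check loss for some $w\in\mathcal W$. It is a \emph{solution at $t$} if $w=w(t)$, that is, if it minimizes $L(\cdot,t)$. Define
\begin{gather*}
\Lambda=\sum_ig_ix_ix_i^\top,\qquad M=\sum_ig_i\psi_ix_ix_i^\top,\qquad M_\xi=\sum_iG''(e_i)\xi_ix_ix_i^\top,\\
\hat t=\Lambda^{-1}\sum_ig_i\xi_ix_i,\qquad \hat b^w=\Big(\sum_iw_if_ix_ix_i^\top\Big)^{-1}\sum_iw_i\psi_ix_i .
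\end{gather*}
Let $c_1=\min_JG'$ and $C_1=\max_JG'$. A symmetric matrix $\Lambda+o(1)$ has eigenvalues in $[c_1/2,2C_1]$.

We use the following known results.
\begin{enumerate}
\item[(T1)] \emph{Bernstein's inequalities.} Each of the following holds with probability at least $1-2e^{-\nu}$. A sum of independent centered variables bounded by $a$, with total variance $V$, is at most $C(\sqrt{V\nu}+a\nu)$ in absolute value. A sum of independent variables in $[0,a]$, with total mean $E$, lies between $E/2-Ca\nu$ and $2E+Ca\nu$. For scalars $a_i$, $|\sum a_i\xi_i|\le C\{(\nu\sum a_i^2)^{1/2}+\nu\max|a_i|\}$.
\item[(T2)] The first bound in (T1) holds in operator norm for independent centered symmetric $p\times p$ matrices $A_i$, with $V=\|\sum EA_i^2\|$ and probability at least $1-2pe^{-\nu}$ \citep{tropp}.
\item[(T3)] For any norm $|\cdot|$ on $\R^p$, the Euclidean ball of radius $\rho$ contains an $r$-net in that norm of size at most $\exp\{C\rho^2(E|\zeta|)^2/r^2\}$, where $\zeta$ is standard normal \citep{ptj}.
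\item[(T4)] For a nonzero polynomial of degree at most $d_0$ on $\R^p$ and $\eta\le R/(5pd_0)$, the points within distance $\eta$ of its zero set occupy a fraction at most $44pd_0\eta/R$ of any ball of radius $R$ \citep[Theorem 1.1]{bl}.
\end{enumerate}

\subsection{Proofs of Theorems}

Theorem~\ref{thm:main} rests on four lemmas. The first collects uniform bounds, and the next two are deterministic consequences. The fourth contains the perturbation argument.

\begin{lemma}\label{lem:event}
The following hold on an event $\mathcal E$ of probability at least $1-C/n$.
\begin{itemize}
\item[(a)] $\max|\xi_i|\lesssim1$ and $\|M\|+\|M_\xi\|\lesssim\sqrt h$. Each of $\|\hat t\|_\infty$, $\|\hat b^{\mathbf 1}\|_\infty$, $\|\hat b^{w(0)}\|_\infty$ is at most $r$.
\item[(b)] For all $w\in\mathcal W$ and $t\in\Theta_0$, both $\|\sum w_i\psi_ix_i\|$ and $\|\sum g_i(t)\xi_ix_i\|$ are at most $\sqrt N\log n$.
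\item[(c)] For $\|d\|\le2R$, $\sum\min(|d_i|,4r)I(|u_i|\le3r)\lesssim r(\|d\|_1+N)$.
\item[(d)] For $\|b\|,\|b'\|\le R$ with $\|b-b'\|_1\ge N\log^2n$,
\[
\sum_i\big\{\chi_i(b_i)+\chi_i(b_i')-2\chi_i\big((b_i+b_i')/2\big)\big\}\ge c\|b-b'\|_1^2/n .
\]
\item[(e)] For $\|m\|\le R$, $\sum|m_i|I(|m_i|>2r,\ |u_i|\le2|m_i|)\lesssim\|m\|^2+\mu$.
\item[(f)] For $w\in\mathcal W$, $\|s\|_\infty\le r$ and $\rho_0\le\|m\|\le R$,
\[
\sum_iw_iT_i\ge c\|m\|^2,\qquad\text{where }T_i=\chi_i(s_i+m_i)-\chi_i(s_i)-f_is_im_i .
\]
\end{itemize}
\end{lemma}

\begin{proof}
In (a), each fitted value is a linear combination of the $\xi_i$ or the $\psi_i$ whose coefficients have Euclidean norm at most $C\sqrt h$, so (T1) applies. The matrix bounds follow from (T2) and $\sum\|x_i\|^2x_ix_i^\top\preceq hI$, after truncating $\xi_i$ at $\log^2n$.

Several bounds below use a \emph{fine net}, meaning a Euclidean $n^{-3}$-net inside the parameter set concerned. It has at most $\exp(Cp\log n)$ points. The sums to which we apply it are Lipschitz in the parameters, and passing to the net changes them by $O(n^{-2})$.

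For (b), take inner products with unit vectors and apply (T1) on a fine net with $\nu=Cp\log n$. The bound is $C(\sqrt\nu+\sqrt h\nu)=o(\sqrt N\log n)$. In (c), the summands lie in $[0,4r]$ and have total mean at most $Cr\|d\|_1$, so the same argument applies.

In (d), put $d=b-b'$. Each summand is nonnegative. It is at least $|d_i|/4$ if $u_i$ is within $|d_i|/4$ of $(b_i+b_i')/2$, an event of probability at least $c_0|d_i|/2$. The indices with $|d_i|\ge\|d\|_1/(2n)$ carry at least half of $\|d\|_1$. By (T1) on a fine net, the event occurs for at least $c\|d\|_1$ of these indices, which gives (d).

For (e) and (f), consider the $O(\log n)$ radii $\rho=2^j\rho_0\le2R$, $j\ge0$. For a given $m$ we use the smallest one with $\rho\ge\|m\|$. Since $E\|\zeta\|_\infty\le C\sqrt{h\log n}$, (T3) provides at most $e^{\rho^2}$ centers $\bar m$ with $\|\bar m\|\le\rho$, one of which satisfies $\|m-\bar m\|_\infty\le r$. For nonnegative summands bounded by $C\sqrt h\rho$, the error term in (T1), simultaneously over all centers, is
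\begin{equation}\label{eq:coarse}
C\sqrt h\rho(\rho^2+\log n)=o(\rho^2),
\end{equation}
because $\sqrt h\rho=o(1)$ and $\sqrt h/\rho\le h^{1/4}$. The $i$th summand in (e) is at most $2|\bar m_i|I(|u_i|\le4|\bar m_i|)$, whose mean is at most $C\bar m_i^2$. This proves (e).

For (f), let $S=\{i:|\bar m_i|>r\log n\}$. For $i\in S$,
\[
T_i\ge\chi_i(\bar m_i/2)-rI(|u_i|\le r)-C\bar m_i^2/\log n .
\]
The first term has mean at least $c\bar m_i^2$, and the mean of $rI(|u_i|\le r)$ is at most $C\bar m_i^2/\log^2n$. Apply \eqref{eq:coarse} to these two unweighted sums. As the weights are bounded above and below, $\sum_Sw_iT_i\ge c\sum_Sm_i^2-o(\rho^2)$.

For $i\notin S$ we have $|s_i|+|m_i|\le r'=2r\log n$. By A2,
\[
ET_i=f_im_i^2/2+O(r'^2|m_i|),\qquad |T_i|\le Cr',\qquad \mathrm{Var}(T_i)\le Cr'm_i^2 .
\]
For each center, apply (T1) on a fine net of the triples $(w,s,m)$, with $\nu=\rho^2+Cp\log n$. This gives
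\[
\sum_{i\notin S}w_iT_i\ge c\sum_{i\notin S}m_i^2-C\big(r'^2\sqrt n\rho+\rho\sqrt{r'\nu}+r'\nu\big).
\]
The error is $o(\rho^2)$, since $r'^2\sqrt n\le4\sqrt\mu\log^6n$ and $r'p\log n\le2\mu\log^4n$. Adding the two bounds and using $\|m\|\ge\rho/2$ proves (f).
\end{proof}

\begin{lemma}\label{lem:local}
The following hold on $\mathcal E$.
\begin{itemize}
\item[(a)] For every fit $b$, the function $L(b,\cdot)$ has a unique stationary point $t(b)$ in $\Theta_0$. We have $\|b\|+\|t(b)\|\le C\sqrt N\log n$, and $\nabla^2L(b,t)=\Lambda+o(1)$ for $\|t\|\le R$.
\item[(b)] Let $b$ be an unweighted fit, or a solution at some $t$ with $\|t\|_\infty\lesssim\sqrt h$. Put $\hat b=\hat b^{\mathbf 1}$ in the first case and $\hat b=\hat b^{w(0)}$ in the second. Then $\|b-\hat b\|^2\lesssim\mu$ and $\|\nabla L(b,\hat t)\|+\|t(b)-\hat t\|\lesssim\sqrt\eps$.
\item[(c)] Every stationary pair $(b,t)$ satisfies $\|t-\hat t\|\lesssim\sqrt\eps$.
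\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:event}(b) and (f) with $s=0$, the weighted check loss is larger on a sphere of radius $C\sqrt N\log n$ than at zero. Convexity then bounds $\|b\|$. A stationary point satisfies $t^\top\nabla L(b,t)\le0$, so \eqref{eq:grad} gives $c_1\|t\|\le\sqrt N\log n+C\|b\|$. For $\|t\|\le R$, \eqref{eq:hess} gives
\[
\|\nabla^2L(b,t)-\Lambda\|\lesssim\|M_\xi\|+\|t\|_\infty+\|b\|_\infty\lesssim\sqrt\eps .
\]
Thus $L(b,\cdot)$ is strongly convex on this ball, which is interior to $\Theta_0$ and contains all stationary points. This proves (a).

We next show that, for every fit $b$ and either choice of $\hat b$,
\begin{equation}\label{eq:tbound}
\|t(b)-\hat t\|\le C\|\nabla L(b,\hat t)\|\lesssim\sqrt\eps+\sqrt h\|b-\hat b\|^2 .
\end{equation}
The first inequality is strong convexity. By the definition of $\hat t$ and a Taylor expansion,
\begin{align*}
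\Big\|\sum g_i(\hat t)(\hat t_i-\xi_i)x_i\Big\|&\lesssim\|M_\xi\|\|\hat t\|+\sqrt nr^2\lesssim\sqrt\eps,\\
\Big\|\sum g_i(\hat t)\psi_ib_ix_i\Big\|&\le(\|M\|+Cr)\|b\|\lesssim\sqrt\eps .
\end{align*}
It remains to bound $\sum|y_i|\chi_i(b_i)$ for unit vectors $y$. Put $m=b-\hat b$. Where $|m_i|\le2r$ we have $\chi_i(b_i)\le3rI(|u_i|\le3r)$, and by Lemma~\ref{lem:event}(c) these indices contribute $\lesssim r^2(\sqrt n+N)\lesssim\sqrt\eps$. Elsewhere $|b_i|\le2|m_i|$, and by Lemma~\ref{lem:event}(e) the contribution is $\lesssim\sqrt h(\|m\|^2+\mu)$. This proves \eqref{eq:tbound}.

Now let $b$ be a solution at $t$, where $\|t\|\lesssim\sqrt N$, and let $\hat b=\hat b^{w(0)}$. With $s=\hat b$ in $T_i$, the definition of $\hat b$ gives, for any $m$,
\[
\tau\{L(\hat b+m,t)-L(\hat b,t)\}=\sum_iw_i(t)T_i-\sum_i\{w_i(t)-w_i(0)\}(\psi_i-f_i\hat b_i)m_i .
\]
The last sum is at most $\Xi\|m\|$, where $\Xi=(\|M\|+Cr)\|t\|+C\|t\|_4^2$. Since $\|t\|_4^2\le\sqrt h\|t\|^2$, we have $\Xi=o(R)$. By Lemma~\ref{lem:event}(f), the difference is positive on a sphere of radius $\max(\rho_0,C\Xi)$. Convexity yields
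\begin{equation}\label{eq:bbound}
\|b-\hat b\|\lesssim\sqrt\mu+\|t\|_4^2 .
\end{equation}
For unit weights the same argument applies with $\Xi=0$. If $\|t\|_\infty\lesssim\sqrt h$, then $\|t\|\lesssim\sqrt N$ and $\|t\|_4^2\lesssim\sqrt\eps$. So (b) follows from \eqref{eq:tbound} and \eqref{eq:bbound}.

For a stationary pair, $a=\|t-\hat t\|\lesssim\sqrt N$ by (a). Hence $\|t\|_4^2\lesssim\sqrt\eps+\sqrt ha^2\lesssim\sqrt\eps(1+a)$. Combining \eqref{eq:tbound} and \eqref{eq:bbound} gives $a\lesssim\sqrt\eps+\sqrt h\eps a^2\lesssim\sqrt\eps+\eps^{3/2}a$, which proves (c).
\end{proof}

Define
\[
\|y\|_\star=h^{-1/2}\|y\|_\infty+h^{-1}\|My\|_\infty .
\]
On $\mathcal E$ we have $\|y\|_\star\lesssim\|y\|\le\sqrt N\|y\|_\star$. The use of this norm is that a standard normal vector independent of $M$ has $\|y\|_\star\lesssim1$ with high probability, although its length is about $\sqrt p$. Also write
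\[
\Delta_{b,b'}(t)=L(b',t)-L(b,t)=\sum_iw_i(t)\{D_i(b)-D_i(b')\}.
\]

\begin{lemma}\label{lem:stable}
On $\mathcal E$, let $b,b'$ be solutions at $t,t'$, where $\|t\|_\infty,\|t'\|_\infty\lesssim\sqrt h$ and $\|t-t'\|_\star\lesssim1$. Then $\|b-b'\|_1\lesssim N$. Moreover, whenever $\|s\|_\infty\lesssim\sqrt h$, the nuclear norm of $\nabla^2\Delta_{b,b'}(s)$ is $\lesssim\eps$, and
\[
|y^\top\nabla\Delta_{b,b'}(s)|\lesssim\eps\|y\|_\star\quad\text{for all }y .
\]
In particular, $\|\nabla\Delta_{b,b'}(s)\|\lesssim\eps$.
\end{lemma}

\begin{proof}
Put $d=b-b'$ and $\Delta=\Delta_{b,b'}$. Then
\[
\tau y^\top\nabla\Delta(s)=\sum_id_i(My)_i+\sum_i\{g_i(s)-g_i\}\psi_iy_id_i-\sum_ig_i(s)y_i\{\chi_i(b_i)-\chi_i(b_i')\}.
\]
The first two sums are $\lesssim h\|y\|_\star\|d\|_1$ in absolute value. For the third, let $a_i=\max(|b_i-\hat b_i|,|b_i'-\hat b_i|)$ with $\hat b=\hat b^{w(0)}$. We have
\[
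|\chi_i(b_i)-\chi_i(b_i')|\le
\begin{cases}\min(|d_i|,4r)I(|u_i|\le3r),&a_i\le2r,\\ 2a_iI(|u_i|\le2a_i),&a_i>2r.\end{cases}
\]
By Lemma~\ref{lem:event}(c), (e) and Lemma~\ref{lem:local}(b), these bounds sum to $\lesssim r(\|d\|_1+N)+\mu$. Since $|y_i|\le\sqrt h\|y\|_\star$, we obtain
\begin{equation}\label{eq:stable}
|y^\top\nabla\Delta(s)|\lesssim h(\|d\|_1+N)\|y\|_\star .
\end{equation}

Suppose that $\|d\|_1\ge N\log^2n$. Optimality of $b'$ and Lemma~\ref{lem:event}(d) give
\[
-\Delta(t')\ge L(b,t')+L(b',t')-2L\big((b+b')/2,t'\big)\ge c\|d\|_1^2/n ,
\]
while optimality of $b$ gives $\Delta(t)\ge0$. Integrating \eqref{eq:stable} from $t'$ to $t$ yields $\|d\|_1^2/n\lesssim h\|d\|_1$. So $\|d\|_1\lesssim N$ in all cases, and \eqref{eq:stable} gives the gradient bound. The nuclear norm of $\nabla^2\Delta(s)=\sum G''(e_i+s_i)\{D_i(b)-D_i(b')\}x_ix_i^\top$ is at most $Ch\|d\|_1\lesssim\eps$.
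\end{proof}

From now on let $\lambda=(8C_1+4)/(c_1\gamma)$, so that any quantity $\lesssim\lambda\eps$ is $o(1)$.

\begin{lemma}\label{lem:tilt}
With probability at least $1-\lambda\eps(\log n)^K$, the event $\mathcal E$ holds and there is a stationary pair $(b^*,t^*)$, with $b^*$ basic, such that
\begin{equation}\label{eq:regret}
L(b^*,t)-\min_bL(b,t)\le\frac{C_1}\lambda\|t-t^*\|^2\qquad\text{whenever }\|t-t^*\|\le1 .
\end{equation}
\end{lemma}

\begin{proof}
We first extract a Gaussian vector from the tail responses. We then magnify the differences between quantile fits by $\lambda$, so that a minimizer of the magnified loss satisfies \eqref{eq:regret} automatically. Finally we shift the Gaussian vector to make this minimizer stationary for the true loss, and show that the shift nearly preserves probability.

\emph{Step 1: a Gaussian vector.} We split the error law as in \citet{nummelin}. Put $\sigma=1/\log n$ and $\pi=c_0/\log n$. The law $N(-c_0/2,\sigma^2)$ conditioned on $[-3c_0/4,-c_0/4]$ has density at most $\log n$. By A2, the law of each $u_i$ is a mixture giving it weight $\pi$. Let $\omega_i\in\{0,1\}$ indicate this component, and call $i$ \emph{marked} if $\omega_i=1$. Dropping the conditioning changes the law of the sample by at most $n^{-2}$ in total variation. So we may assume that $u_i=-c_0/2+\sigma\zeta_i$ for marked $i$, with independent standard normal $\zeta_i$.

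Let $\Sigma=\sum\omega_ix_ix_i^\top$. By (T2), $\Sigma\succeq\pi I/2$ with probability at least $1-1/n$, and we work on this event. Let $v=\Sigma^{-1/2}\sum\omega_i\zeta_ix_i$. Let $\mathcal F$ be generated by the marks, the unmarked errors and the residuals $\zeta_i-x_i^\top\Sigma^{-1/2}v$ for marked $i$. Given $\mathcal F$, the vector $v$ has the standard normal density $\phi$, and the sample is a function of $v$.

As long as all marked errors are at most $-c_0/4$, neither $M$ nor $D_i(b)$ with $\|b\|_\infty<c_0/4$ depends on $v$. Moreover,
\[
\xi_i=\xi_i^\circ+B_i^\top v,\qquad \hat t=\hat t(v)=t^\circ+\Lambda^{-1}A(0)v,
\]
where $\xi_i^\circ$ and $t^\circ$ are $\mathcal F$-measurable and
\[
B_i=\tau^{-1}\sigma\omega_i\Sigma^{-1/2}x_i,\qquad A(t)=\sum_ig_i(t)x_iB_i^\top .
\]
On $\Theta_0$ we have $\|A(t)\|+\|A(t)^{-1}\|\lesssim1$ and $\|A(t)-A(0)\|\lesssim\|t\|_\infty$.

Let $\mathcal V$ be the set of $v$ for which all marked errors are at most $-c_0/4$, the sample lies in $\mathcal E$, and
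\begin{equation}\label{eq:spread}
\|\Lambda^{-1}A(0)v\|_\star+\|A(0)^{-\top}v\|_\star\le(\log n)^K .
\end{equation}
When $\|M\|\lesssim\sqrt h$, each of the four maxima in \eqref{eq:spread} is taken over $n$ centered normal variables with standard deviation $\lesssim1$. Hence $P(v\notin\mathcal V)\le C/n$ for a suitable $K$.

Fix $\mathcal F$ with $\mathcal V$ nonempty. Let $\mathcal B$ be the finite set of $b$ with $\|b\|_\infty<c_0/4$ that interpolate $p$ unmarked observations with linearly independent design vectors. By Lemma~\ref{lem:local}(a), for every $v\in\mathcal V$ the basic solutions at $t$ are exactly the maximizers of $\sum w_i(t)D_i(b)$ over $\mathcal B$. Let $b(t)$ be the lexicographically first one, $b^\circ=b(t^\circ)$ and $\Delta_b=\Delta_{b,b^\circ}$. None of these objects depends on $v$. By \eqref{eq:spread} and Lemma~\ref{lem:event}(a), $\|t^\circ\|_\infty\lesssim\sqrt h$.

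\emph{Step 2: the magnified loss.} For any $v\in\R^p$, let $F_v(t)$ be $L(b^\circ,t)$ with $\xi_i$ replaced by $\xi_i^\circ+B_i^\top v$. For $b\in\mathcal B$, set
\[
L_v^\lambda(b,t)=F_v(t)-\lambda\Delta_b(t),\qquad L_v^1(b,t)=F_v(t)-\Delta_b(t).
\]
For $v\in\mathcal V$, $L^1_v$ is the true loss. Since $\nabla F_v(t)=\nabla F_0(t)-A(t)v$, for $j\in\{1,\lambda\}$ the equation $\nabla L^j_v(b,t)=0$ is equivalent to
\[
v=V_b^j(t):=A(t)^{-1}\{\nabla F_0(t)-j\nabla\Delta_b(t)\}.
\]
Implicit differentiation gives the Jacobian matrix
\begin{equation}\label{eq:jac}
\partial V_b^j(t)=A(t)^{-1}\nabla^2L_v^j(b,t)\quad\text{at }v=V_b^j(t).
\end{equation}
Write $V^j(t)=V^j_{b(t)}(t)$.

Take $z\in\mathcal V$, and let $\mathcal U_z$ be the closed ball of radius $2$ around $\hat t(z)$. Every $t\in\mathcal U_z$ has $\|t\|_\infty\lesssim\sqrt h$ and $\|t-t^\circ\|_\star\lesssim1$. Let $t$ minimize $\min_{b\in\mathcal B}L_z^\lambda(b,\cdot)$ over $\mathcal U_z$. The inner minimum is attained at $b=b(t)$. By Lemmas~\ref{lem:local} and~\ref{lem:stable}, $L_z^\lambda(b,\cdot)$ has Hessian $\Lambda+o(1)$ on $\mathcal U_z$ and gradient $o(1)$ at the center. As $t$ minimizes this function, $\|t-\hat t(z)\|=o(1)$ and $z=V^\lambda(t)$. For $b'\in\mathcal B$ and $t'\in\mathcal U_z$, minimality gives
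\begin{align}
\lambda\{\Delta_{b'}(t')-\Delta_b(t')\}&=L_z^\lambda(b,t')-L_z^\lambda(b',t')\nonumber\\
&\le L_z^\lambda(b,t')-L_z^\lambda(b,t)\le C_1\|t'-t\|^2 .\label{eq:contact}
\end{align}
Let $\Gamma$ be the set of all $t$ obtained in this way as $z$ ranges over $\mathcal V$. It is a Borel set, since $z$ is recovered from $t$ as $V^\lambda(t)$, and $V^\lambda(\Gamma)=\mathcal V$.

\emph{Step 3: the shift.} Let $t\in\Gamma$, $b=b(t)$, $z=V^\lambda(t)$ and $v=V^1(t)$. Then
\[
v-z=(\lambda-1)A(t)^{-1}\nabla\Delta_b(t),
\]
so $\|v-z\|\lesssim\lambda\eps$. By \eqref{eq:spread} we have $\|z\|\lesssim\sqrt N$, and hence
\[
\|A(t)^{-\top}z\|_\star\lesssim\|A(0)^{-\top}z\|_\star+\|t\|_\infty\|z\|\lesssim1 .
\]
Lemma~\ref{lem:stable} with $y=A(t)^{-\top}z$ now gives $|z^\top(v-z)|\lesssim\lambda\eps$. Thus $|\log\phi(v)-\log\phi(z)|\lesssim\lambda\eps$.

For $s\in\mathcal U_z$,
\[
\nabla^2L_z^\lambda(b,s)-\nabla^2L_v^1(b,s)=-(\lambda-1)\nabla^2\Delta_b(s)+\sum_iG''(e_i+s_i)B_i^\top(v-z)\,x_ix_i^\top .
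\]
Its nuclear norm is $\lesssim\lambda\eps+h\sqrt n\|v-z\|\lesssim\lambda\eps$. Therefore both Hessians equal $\Lambda+o(1)$, and their log-determinants differ by $\lesssim\lambda\eps$. With \eqref{eq:jac}, we conclude that
\begin{equation}\label{eq:ratio}
\phi\{V^1(t)\}|\det\partial V_b^1(t)|\ge\exp\{-\lambda\eps(\log n)^K\}\,\phi\{V^\lambda(t)\}|\det\partial V_b^\lambda(t)| .
\end{equation}

We claim that $V^1$ is injective on $\Gamma$. Strong convexity and \eqref{eq:contact} give, for $t'\in\mathcal U_z$,
\[
\min_{b'\in\mathcal B}L_v^1(b',t')\ge L_v^1(b,t)+(c_1/4-C_1/\lambda)\|t'-t\|^2 ,
\]
and $c_1/4>C_1/\lambda$. So $t$ is the unique minimizer of the left side on $\mathcal U_z$. Suppose that $\bar t\in\Gamma$ also has $V^1(\bar t)=v$, and put $\bar z=V^\lambda(\bar t)$. Then $\|z-\bar z\|\lesssim\lambda\eps$, so $t$ and $\bar t$ both lie in $\mathcal U_z\cap\mathcal U_{\bar z}$. Each is the unique minimizer there of the same function, and hence $t=\bar t$.

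\emph{Step 4: the area formula.} Apply the area formula on each set $\{t\in\Gamma:b(t)=b\}$ and sum over $b$. By injectivity, the integral over $\Gamma$ of the left side of \eqref{eq:ratio} equals $P\{v\in V^1(\Gamma)\mid\mathcal F\}$. Since $V^\lambda(\Gamma)=\mathcal V$, the corresponding integral for $V^\lambda$ is at least $P(v\in\mathcal V\mid\mathcal F)$. Taking expectations, we obtain
\[
P\{v\in V^1(\Gamma)\cap\mathcal V\}\ge1-\lambda\eps(\log n)^K-C/n .
\]
On this event write $v=V^1(t^*)$ with $t^*\in\Gamma$, and let $b^*=b(t^*)$. This pair is stationary for the true loss, and \eqref{eq:contact} gives \eqref{eq:regret}. The term $C/n$ is absorbed because $\eps\ge1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:tilt}. By Lemma~\ref{lem:local}(c), $\|t^*-\hat t\|\lesssim\sqrt\eps$. Let $b$ be a solution at $t$, where $\|t-t^*\|\le a$ and $0<a\le1/2$, and put $\Delta=\Delta_{b,b^*}$. Then $\Delta(t)\ge0$. By Lemma~\ref{lem:stable}, $\|\nabla^2\Delta\|\le1/\lambda$ on the unit ball around $t^*$. For every unit vector $y$, \eqref{eq:regret} therefore gives
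\[
a\,y^\top\nabla\Delta(t^*)-2a^2/\lambda\le\Delta(t+ay)\le4C_1a^2/\lambda .
\]
So $\|\nabla\Delta(t^*)\|\le(4C_1+2)a/\lambda=c_1\gamma a/2$. Since $\nabla L(b^*,t^*)=0$, we have $\nabla L(b,t^*)=-\nabla\Delta(t^*)$. Strong convexity gives $\|t(b)-t^*\|\le\gamma a$, and hence
\begin{equation}\label{eq:contract}
\|t(b)-t^*\|\le\gamma\|t-t^*\| .
\end{equation}

Any stationary pair $(b,t)$ has $t=t(b)$, and $\|t-t^*\|=o(1)$ by Lemma~\ref{lem:local}(c). So \eqref{eq:contract} forces $t=t^*$, and all stationary pairs have the same loss $\min_bL(b,t^*)$. A global minimizer exists, because $\Theta_0$ is compact and $L$ is coercive in $b$, and it is a stationary pair. This proves (i) with $\tilde\theta=\theta_0+t^*$.

By Lemma~\ref{lem:local}(b), the first pass satisfies $\|t^{(1)}-t^*\|\lesssim\sqrt\eps$. Then \eqref{eq:contract} gives the bound in (ii). There are finitely many basic fits, so the convergent sequence $t^{(k)}=t(b^{(k)})$ eventually equals $t^*$. Every later pass returns a stationary pair.
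\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:passes}]
We keep the construction and the event from the proof of Lemma~\ref{lem:tilt}. Suppose that $\|t^{(k-1)}-t^*\|\le\eta$. The function $\Delta_{b^{(k)},b^*}$ is nonnegative at $t^{(k-1)}$ and nonpositive at $t^*$, so it has a zero within distance $\eta$ of $t^*$. If it vanishes identically, then $L(b^{(k)},\cdot)=L(b^*,\cdot)$ and pass $k$ returns a global minimizer. We bound the probability of the other case.

Fix $\mathcal F$ and $b,b'\in\mathcal B$ with $\Delta_{b',b}\not\equiv0$. This function is rational and does not depend on $v$. Its numerator has degree at most $d_0=Cn$, or $d_0=1$ if $G$ is affine. Let $E_{b,b'}$ be the set of $t$ with $\|t\|\le R$ that lie within $\eta$ of a zero of the numerator. For the small values of $\eta$ used below, (T4) bounds its volume by $Cpd_0\eta(2R)^p$.

If $b^*=b$, then $v=V_b^1(t^*)$, and $\|\partial V_b^1(t^*)\|\lesssim1$ by \eqref{eq:jac}. Since $\phi\le1$, the area formula bounds the conditional probability of $\{b^*=b,\ t^*\in E_{b,b'}\}$ by $(\log n)^{Kp}$ times this volume. Hence, if $b^*$ and $b^{(k)}$ belong to an $\mathcal F$-measurable set $\mathcal B'\subset\mathcal B$, the additional conditional probability of failure is at most
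\begin{equation}\label{eq:tube}
C|\mathcal B'|^2\,pd_0\eta\,\{2R(\log n)^K\}^p .
\end{equation}

For (i), take $\mathcal B'=\mathcal B$, $\gamma=1/2$ and $\eta=n^{-3p-3}$. We have $|\mathcal B|\le n^p$ and $2R(\log n)^K\le n$, so \eqref{eq:tube} is at most $C/n$. By \eqref{eq:contract}, $\|t^{(k-1)}-t^*\|\le\eta$ for all $k\ge Cp\log n$.

For (ii), constants may depend on $K_0$, and $N\lesssim1$. By Lemma~\ref{lem:stable}, $b^*$ and all $b^{(k)}$ with $k\ge2$ lie in
\[
\mathcal B'=\{b\in\mathcal B:\|b-b^\circ\|_1\le(\log n)^K\}.
\]
The identity $d_j=\sum_ix_j^\top x_id_i$ gives $\|d\|_\infty\le h\|d\|_1$. So members of $\mathcal B'$ interpolate only observations with $|u_i-b_i^\circ|\lesssim1/n$. By (T1) on a fine net of the ball $\|b^\circ\|\le R$, the number of these observations is $\lesssim1$ with probability at least $1-C/n$. Then $|\mathcal B'|\lesssim1$, and \eqref{eq:tube} is $\lesssim d_0\eta$. We may take $\eta=\gamma^{k-2}n^{-1/2}(\log n)^K$, so the total probability of failure is
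\[
\lesssim(n\gamma)^{-1}+d_0\gamma^{k-2}n^{-1/2}.
\]
Choose $k=3$ and $\gamma=n^{-3/4}$ in general, and $k=2$ and $\gamma=1/2$ when $d_0=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
Let $H=\sum\hat g_ix_i^*x_i^{*\top}$. By construction, $\sum\hat g_ix_i^*x_{i1}^\top=0$ and $\sum\hat g_ix_i^*x_{i2}^\top=H$. The first-order condition is $\sum\hat g_ix_i\{x_i^\top\hat\theta-Z_i(\hat\beta)\}=0$, and $x_i^*$ is a linear function of $x_i$. Therefore
\[
S_n=-\sum_i\hat g_ix_i^*Z_i(\hat\beta)=-\sum_i\hat g_ix_i^*x_i^\top\hat\theta=-H\hat\theta_2 .
\]
By block inversion, the second block of $\hat\Lambda^{-1}x_i$ is $H^{-1}x_i^*$. So $\hat V_{22}=H^{-1}(\sum\hat g_i^2\hat v_ix_i^*x_i^{*\top})H^{-1}$, and the identity follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The notation in this proof is local, and constants do not depend on the small number $\delta$. The loss and the parameter space separate over strata, so consider one stratum. Write $Y=y_0+\delta U$, and let $U_{j,k}$ and $Y_{j,k}$ be the $k$th order statistics at dose $j$. The true ES is $e^0=y_0+\delta\tau/2$. Let $q_j$ and $e_j$ be the fitted quantile and ES at dose $j$, and let $\bar Z_j$ be the average of the $Z_i(\beta)$ at that dose.

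\emph{Step 1: a segment of quantile fits.} For an integer $k$ with $S=k-\tau m\in[\sqrt m,2\sqrt m]$, put
\[
l=\lceil\tau T\rceil-2k,\qquad H_k=2U_{0,l}-U_{1,k}-U_{-1,k}.
\]
Let $A_k$ be the event that $H_k\in[1/m,2/m]$ and that, for $j=\pm1$,
\[
|U_{j,k}-\tau|\le m^{-1/2},\qquad U_{j,k+1}-U_{j,k}>2/m .
\]
The sequence $H_k$ is decreasing, and $H_k>0>H_{k+1}$ on $A_k$, so these events are disjoint. By Stirling's formula, the independent Beta variables $U_{1,k}$, $U_{-1,k}$ and $U_{0,l}$ have density at least $c\sqrt m$ within $2m^{-1/2}$ of $\tau$. Given $U_{j,k}=a$ in this range, the spacing condition has probability $[1-2/\{m(1-a)\}]^{m-k}\ge c$. Hence $P(A_k)\ge cm^{-1/2}$.

On $A_k$, define $\beta^s$ for $0\le s\le1$ by
\[
q_0=Y_{0,l},\qquad q_1=Y_{1,k}+s\delta H_k,\qquad q_{-1}=Y_{-1,k}+(1-s)\delta H_k .
\]
These values are linear in the dose. Along the segment, $\bar Z_0$ and $\bar Z_1+\bar Z_{-1}$ are constant, and
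\[
\bar Z_1-\bar Z_{-1}=W-2s\eta,\qquad \eta=S\delta H_k/(\tau m),
\]
where $W$ is the value at $s=0$. Note that $\eta$ is of order $\delta m^{-3/2}$.

Condition on the five order statistics that define $A_k$. At $s=0$, the three variables $\sqrt m(\bar Z_j-e^0)/\delta$ are then independent. Each is an affine function of a sum of order $m$ i.i.d.\ uniform variables, with bounded mean and with variance bounded above and below. By Chebyshev's inequality, those with $j=-1,0$ are bounded by a constant with probability at least $1/2$. By the local limit theorem for densities, the density of the one with $j=1$ is bounded below on any fixed interval when $m$ is large. So, with conditional probability at least $c/m$,
\begin{equation}\label{eq:bad}
0<W<\eta,\qquad \max_{j,s}|\bar Z_j-e^0|\le C\delta/\sqrt m .
\end{equation}
Call the stratum \emph{bad} if $A_k$ and \eqref{eq:bad} hold for some $k$. Summing over $k$ shows that this has probability at least $c/m$.

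\emph{Step 2: the ES fits in a bad stratum.} A stationary point of $L(\beta^s,\cdot)$ satisfies
\[
\sum_jm_jG'(e_j)(e_j-e^0)(e_j-\bar Z_j)\le0,
\]
where $m_{\pm1}=m$. Hence $\max_j|e_j-e^0|\le C\delta/\sqrt m$. The Hessian is positive definite in this region, so there is a unique stationary point $\theta^s$, and it minimizes $L(\beta^s,\cdot)$. We can write
\[
L(\beta^s,\theta)=L_0(\theta)-\tfrac m2\{G(e_1)-G(e_{-1})\}(W-2s\eta),
\]
where $L_0$ does not depend on $s$ and is even in the slope. It follows that the slope of $\theta^s$ has the sign of $W-2s\eta$, which is positive at $s=0$ and negative at $s=1$. Reversing the slope of $\theta^0$ and using $2\eta-W>W$ shows that
\begin{equation}\label{eq:worse}
L(\beta^1,\theta^1)<L(\beta^0,\theta^0).
\end{equation}

\emph{Step 3: both endpoints are local minimizers.} At $\beta^0$, the subdifferentials of the check losses at doses $1$ and $-1$ are $[S-1,S]$ and $\{S\}$. The one at dose $0$ is $[l-1-\tau m_0,l-\tau m_0]$, which contains $[-2S-\alpha,-2S+\alpha]$. A fit is optimal for weights $w_j$ if there are subgradients $a_j$ with $w_1a_1=w_{-1}a_{-1}=-w_0a_0/2$. Take
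\[
a_{-1}=S,\qquad a_1=Sw_{-1}/w_1,\qquad a_0=-2Sw_{-1}/w_0 .
\]
For $\theta$ near $\theta^0$, the weights $w_j=G(e_j)$ satisfy $w_1>w_{-1}$ and $|w_j/w_{j'}-1|\le C\delta/\sqrt m$. Fix $\delta$ so that $4C\delta<\alpha$. Then $a_1$ and $a_0$ are interior to their subdifferentials, so $\beta^0$ is the unique minimizer of $L(\cdot,\theta)$. Consequently
\[
L(\beta,\theta)\ge L(\beta^0,\theta)\ge L(\beta^0,\theta^0),
\]
and $(\beta^0,\theta^0)$ is a local minimizer. Exchanging the doses $\pm1$ gives the same conclusion for $(\beta^1,\theta^1)$.

For unit weights, the subgradients $a_{\pm1}=S$ and $a_0=-2S$ show that the minimizers are exactly the points $\beta^s$. The lexicographically smallest is $\beta^0$. So every pass returns $(\beta^0,\theta^0)$, which is not global by \eqref{eq:worse}.

Finally, let $\mathcal N$ be the number of bad strata. It is binomial, and its mean is at least $cp^2/n$ because $n\ge pm$. Choose either endpoint in each bad stratum and a global minimizer in every other stratum. This gives $2^{\mathcal N}$ local minimizers with distinct ES coefficients. By \eqref{eq:worse}, at most one of them is global.
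\end{proof}

\end{document}
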